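\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\Gw}{\Gamma_{w^*}}
\newcommand{\Gs}{\Gamma_{w^*_{seq}}}
\newcommand{\Gu}{\Gamma_{\tau_\infty}}
\newcommand{\Sub}{\mathcal S}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\supess}{ess\,sup}

\title[Relaxation of non-coercive $L^\infty$-functionals]{Intrinsic distances and the weak$^*$ relaxation of non-coercive $L^\infty$-functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

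\begin{abstract}
Let $F(u)=\supess_{x\in\Omega}f(x,Du(x))$, where $\Omega\subset\R^N$ is a bounded Lipschitz domain and $u\in W^{1,\infty}(\Omega)$. Gelli and Prinari described the sublevel sets of the relaxed functional when the intrinsic distances of $F$ are equivalent to the Euclidean one. We obtain a description for every Borel function $f$. The uniform envelope is determined by the intrinsic distances, and the weak$^*$ envelope by new distances in which countably many jumps of finite total length are allowed. Both envelopes are always level convex and local. Under a non-degeneracy condition, and with no coercivity, we represent the weak$^*$ envelope as a supremal functional of the derivative of $u$ along a single Lipschitz curve. We also show that no fixed countable ordinal bounds the number of sequential relaxations needed to reach this envelope, even in the plane and with $f(x,\cdot)$ $1$-Lipschitz.
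\end{abstract}

\maketitle

\noindent{\it Mathematics Subject Classification (2020)}: 49J45, 46E15, 58B20.

\smallskip
\noindent{\it Keywords}: supremal functionals, relaxation, intrinsic distances, level convexity, lattices of Lipschitz functions, weak$^*$ derived sets.

{\small\tableofcontents}

\section{Introduction}

Let $\Omega\subset\R^N$ be a bounded connected open set with Lipschitz boundary, and let $f:\Omega\times\R^N\to\overline\R$ be a Borel function. The supremal functional with supremand $f$ is
\begin{equation}\label{F}
F(u)=\supess_{x\in\Omega}f(x,Du(x)),\qquad u\in W^{1,\infty}(\Omega).
\end{equation}
Our aim is to identify its lower semicontinuous envelope $\Gamma_\tau(F)$, where $\tau$ is the uniform topology $\tau_\infty$, the weak$^*$ topology $w^*$, or the sequential weak$^*$ topology $w^*_{seq}$. When $F$ is not coercive the uniform and the weak$^*$ envelopes may differ, by an example of Gori and Maggi \cite[Example 2.2]{MG}.

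A supremal formula for the envelope is known for continuous coercive $f$ \cite{P09}, and for level convex $f=f(\xi)$ whose sublevel sets above the infimum have interior points \cite{PZ}. For measurable dependence on $x$, the main tools are the intrinsic distances
\begin{equation}\label{dF}
d^\lambda_F(x,y)=\sup\{v(x)-v(y):\ F(v)\le\lambda\},
\end{equation}
which go back to De Cecco and Palmieri \cite{DCP}. Garroni, Ponsiglione and Prinari \cite{GPP} used them to relax $1$-homogeneous functionals with linear growth. The work closest to ours is that of Gelli and Prinari \cite{GP}. Their Theorem 3.1 assumes that for every $\lambda>\inf F$
\begin{equation}\label{equiv}
\alpha(\lambda)|x-y|\le d_F^\lambda(x,y)\le\beta(\lambda)|x-y|,\qquad 0<\alpha(\lambda)\le\beta(\lambda)<\infty .
\end{equation}
It states that the three envelopes then agree, and that $\Gamma_\tau(F)(u)\le\lambda$ exactly when $u(x)-u(y)\le d_F^\mu(x,y)$ for all $x,y$ and all $\mu>\lambda$. Their Theorem 3.4 assumes instead that, with $u_\xi(x)=\xi\cdot x$, some sequence $(u_n)$ satisfies
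\begin{equation}\label{GPH}
\lim_{n\to\infty} F(u_n)=\inf F=\lim_{n\to\infty}\limsup_{\xi\to0}F(u_n+u_\xi).
\end{equation}
It gives the level convexity of the envelopes, that is, the convexity of their sublevel sets, but no description by distances. Whether the envelopes have a supremal form is left open in \cite{GP}.

Our first result, Theorem \ref{main}, removes both \eqref{equiv} and \eqref{GPH}: we describe the sublevel sets of all three envelopes for every Borel $f$. For $\tau_\infty$ the description of \cite{GP} remains valid, provided that boundary points are also tested. For $w^*$ it cannot remain valid, because inequalities of the form $u(x)-u(y)\le d(x,y)$ define uniformly closed sets. We prove that, on the functions with Lipschitz constant at most $R$, the correct distances are
\[
d_F^{\lambda,R}(x,y)=\inf\Big\{R\sum_i|p_i-q_i|+\sup_{F(v)\le\lambda}\Big(v(x)-v(y)-\sum_i\big(v(p_i)-v(q_i)\big)\Big)\Big\},
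\]
the infimum being over countable families of pairs with $\sum_i|p_i-q_i|<\infty$. In particular the envelopes are always level convex and $\Gw(F)=\Gs(F)$. We also show that they are always local.

Our second result concerns the supremal form. Under a condition which follows from either of \eqref{equiv} and \eqref{GPH}, Theorem \ref{repr} provides a Lipschitz curve $\gamma$ in $\Ob$ and a level convex supremand $\varphi$ such that
\[
\Gw(F)(u)=\supess_{t>0}\varphi\big(t,(u\circ\gamma)'(t)\big)\qquad\text{for all }u\in W^{1,\infty}(\Omega).
\]
Thus the weak$^*$ envelope of every functional covered by the two theorems of \cite{GP} is supremal, with respect to a one-dimensional measure. The condition cannot be dropped, and in this generality the Lebesgue measure cannot be used.

These formulas cannot be obtained by constructing recovery sequences. Indeed, by Theorem \ref{ordinal}, for every countable ordinal $\beta$ there is a planar functional satisfying \eqref{GPH} whose envelope is not reached after $\beta$ successive sequential relaxations. For abstract subspaces and convex sets this phenomenon has been studied since Banach and Mazurkiewicz; see Ostrovskii \cite{O}. Here it is produced by a pointwise constraint on the gradient.

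The proofs use only that the sublevel sets of $F$ are lattices defined by a local condition. Several ingredients come from elsewhere. Lemma \ref{stone} is the lattice argument of Kakutani and Stone \cite{St}. Links between locality and the length property of a distance, which underlie Lemma \ref{glue}, appear in \cite{GPP} and in Stollmann \cite{Sto}. Sums of dipoles of finite total length are studied, for instance, in \cite{Po}. In the key Proposition \ref{chains} we select the jumps by the induction used to prove the Banach--Dieudonn\'e theorem \cite[Section V.5]{DS}, and we combine it with a shortest path construction. Building Lipschitz functions from costs of paths, and testing gradients along curves, are familiar devices in analysis on metric spaces; see e.g.\ \cite{BES}.

Section \ref{prel} fixes the notation and Section \ref{results} contains the statements. Section \ref{dist} studies the distances associated with a local lattice, and Section \ref{proofs} derives the relaxation formulas. Two complements are given in Section \ref{further}. In Section \ref{examples} we prove Theorem \ref{ordinal} and test the sharpness of the other statements.

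\section{Notation and preliminaries}\label{prel}

Except in Proposition \ref{anyopen}, $\Omega$ is a bounded connected open subset of $\R^N$ with Lipschitz boundary. We identify $W:=W^{1,\infty}(\Omega)$ with the space of Lipschitz functions on $\Ob$, and $\Lip u$ denotes the Euclidean Lipschitz constant. There is $C_\Omega\ge1$ such that any $x,y\in\Ob$ are joined in $\Ob$ by a curve of length at most $C_\Omega|x-y|$, and
\[
\|Du\|_\infty\le\Lip u\le C_\Omega\|Du\|_\infty .
\]
By a \emph{curve} we mean a Lipschitz map $\gamma$ from an interval into $\Ob$. We set $(u\circ\gamma)'=0$ where this derivative does not exist. The symbols $\vee,\wedge$ denote maximum and minimum, and $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$.

\subsection{Topologies and envelopes}
The space $W$ is weak$^*$ closed in $L^\infty(\Omega;\R^{N+1})$, so it is the dual of a separable Banach space. The closed sets of $w^*_{seq}$ are by definition the sequentially weak$^*$ closed sets. We use three standard facts.
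\begin{itemize}
\item[(W1)] A sequence in $W$ converges weakly$^*$ if and only if it converges uniformly and its gradients are bounded in $L^\infty$.
\item[(W2)] A convex, sequentially weak$^*$ closed subset of $W$ is weak$^*$ closed (Krein--\v Smulian theorem, \cite[Section V.5]{DS}).
\item[(W3)] If $u_n\to u$ weakly$^*$ and the equi-Lipschitz curves $\gamma_n$ converge uniformly to $\gamma$, then $(u_n\circ\gamma_n)'\to(u\circ\gamma)'$ weakly$^*$ in $L^\infty$.
\end{itemize}
The envelope $\Gamma_\tau(F)$ is the largest $\tau$-lower semicontinuous functional on $W$ below $F$. With $E_\lambda:=\{u\in W:F(u)\le\lambda\}$, we have (see \cite[Proposition 3.5]{DM})
\begin{equation}\label{levels}
\{\Gamma_\tau(F)\le\lambda\}=\bigcap_{\mu>\lambda}\overline{E_\mu}^{\,\tau}\qquad\text{for every }\lambda\in\R .
\end{equation}
We write $\overline E$, with no superscript, for the uniform closure in $W$ of a set $E\subset W$.

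\subsection{Local lattices}
\begin{defn}
A set $E\subset W$ is a \emph{lattice} if $u\vee v$, $u\wedge v$ and $u+c$ belong to $E$ whenever $u,v\in E$ and $c\in\R$. It is \emph{local} if it contains every $u\in W$ which, in a relative neighbourhood of each point of $\Ob$, agrees with some element of $E$.
\end{defn}

Each $E_\lambda$ is a local lattice, since $D(u\vee v)$ and $D(u\wedge v)$ belong to $\{Du,Dv\}$ almost everywhere. Intersections and translates $E-w$ of local lattices are local lattices. By the compactness of $\Ob$, so is the union of a family of local lattices which is totally ordered by inclusion.

For $E\subset W$, $M>0$ and $d:\Ob\times\Ob\to\overline\R$ we put
\begin{gather*}
E^M:=\{v\in E:\|Dv\|_\infty\le M\},\qquad d_E(x,y):=\sup_{v\in E}\big(v(x)-v(y)\big),\\
\Sub(d):=\{u\in W:\ u(x)-u(y)\le d(x,y)\ \text{ for all }x,y\in\Ob\}.
\end{gather*}
If $E$ is a local lattice, so is $E^M$. For $E\neq\emptyset$ the function $d_E$ vanishes on the diagonal and satisfies the triangle inequality, although it may be negative, infinite or non-symmetric. It is Lipschitz continuous if the gradients of the elements of $E$ are equibounded.

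\section{Main results}\label{results}

A \emph{system of jumps} is a finite (possibly empty) or countable family $\pi=(p_i,q_i)_i$ of pairs of points of $\Ob$ such that $|\pi|:=\sum_i|p_i-q_i|<\infty$. For $u\in W$ we set
\[
\pi(u):=\sum_i\big(u(p_i)-u(q_i)\big),\qquad\text{so that}\quad|\pi(u)|\le|\pi|\Lip u .
\]
For $E\subset W$ and $R>0$ we define
\begin{equation}\label{dR}
d_E^R(x,y):=\inf_\pi\Big\{R|\pi|+\sup_{v\in E}\big(v(x)-v(y)-\pi(v)\big)\Big\}.
\end{equation}
This quantity is non-decreasing in $R$, and the single jump $(x,y)$ shows that $d_E^R(x,y)\le R|x-y|$. As in the introduction, $d_F^\lambda:=d_{E_\lambda}$ and $d_F^{\lambda,R}:=d^R_{E_\lambda}$.

\begin{thm}\label{main}
Let $f:\Omega\times\R^N\to\overline\R$ be any Borel function and let $F$ be given by \eqref{F}.
\begin{itemize}
\item[(i)] For every $\lambda\in\R$,
\begin{equation}\label{mainu}
\{u\in W:\Gu(F)(u)\le\lambda\}=\bigcap_{\mu>\lambda}\Sub(d_F^\mu).
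\end{equation}
\item[(ii)] We have $\Gw(F)=\Gs(F)$ and, for every $\lambda\in\R$ and $R>0$,
\begin{equation}\label{mainw}
\{u\in W:\Gw(F)(u)\le\lambda,\ \Lip u\le R\}=\bigcap_{\mu>\lambda}\Sub(d_F^{\mu,R}).
\end{equation}
Moreover, with $\pi$ ranging over all systems of jumps,
\begin{equation}\label{mainpi}
\Gw(F)(u)=\sup_{\pi}\ \sup_{\varepsilon>0}\ \inf\{F(v):\ \pi(v)>\pi(u)-\varepsilon\}.
\end{equation}
\item[(iii)] For $\tau\in\{\tau_\infty,w^*,w^*_{seq}\}$, every sublevel set of $\Gamma_\tau(F)$ is a convex local lattice. In particular $\Gamma_\tau(F)$ is level convex.
\end{itemize}
\end{thm}

Infinite systems of jumps are indispensable. With finite systems only, the right-hand side of \eqref{mainpi} is $\tau_\infty$-lower semicontinuous, while $\Gw(F)$ need not be \cite[Example 2.2]{MG}.

The next corollary extends Theorems 3.1 and 3.2 of \cite{GP}. Its first part uses only the upper bound in \eqref{equiv}, and its second part uses neither bound.

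\begin{cor}\label{special}
{\rm(i)} If the gradients are equibounded in each $E_\lambda$, then the three envelopes coincide and are described by \eqref{mainu}.

{\rm(ii)} If $F$ is non-negative and positively $1$-homogeneous, then
\begin{align*}
\Gu(F)(u)&=\inf\{\lambda>0:\ u\in\Sub(\lambda d_F^1)\},\\
\Gw(F)(u)&=\inf\Big\{\lambda>0:\ \pi(u)\le\lambda\sup_{v\in E_1}\pi(v)\ \text{ for every system of jumps }\pi\Big\}.
\end{align*}
\end{cor}

We turn to the supremal representation.

\begin{thm}\label{repr}
Let $F$ be given by \eqref{F}, with $f$ Borel, and suppose that
\begin{equation}\label{H}
\inf_{w\in W}\ \limsup_{\xi\to0}\ \Gw(F)(w+u_\xi)=\inf_WF .
\end{equation}
Then there are a $1$-Lipschitz curve $\gamma:[0,\infty)\to\Ob$ and a Borel function $\varphi:[0,\infty)\times\R\to\overline\R$, lower semicontinuous and level convex in the second variable, such that
\begin{equation}\label{curveformula}
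\Gw(F)(u)=\supess_{t>0}\varphi\big(t,(u\circ\gamma)'(t)\big)\qquad\text{for every }u\in W.
\end{equation}
\end{thm}

\begin{rem}
Condition \eqref{GPH} implies \eqref{H}, because $\inf F\le\Gw(F)\le F$. Condition \eqref{equiv} also implies \eqref{H}: by Corollary \ref{special}(i), it gives $\Gw(F)(u_\xi)\le\lambda$ for $|\xi|\le\alpha(\lambda)$.
\end{rem}

To state the third result, set $F^{(0)}:=F$ and, for every ordinal $\beta>0$,
\[
F^{(\beta)}(u):=\inf\Big\{\liminf_{k\to\infty}F^{(\beta_k)}(u_k):\ u_k\to u\text{ weakly}^*,\ \beta_k<\beta\Big\}.
\]
Thus $F^{(1)}$ is the usual relaxation by sequences. The functionals $F^{(\beta)}$ are non-increasing in $\beta$. Their infimum over all countable ordinals is sequentially lower semicontinuous, so it equals $\Gs(F)=\Gw(F)$.

\begin{thm}\label{ordinal}
Let $\Omega=(0,1)^2$ and $\bar u(x)=x_1$. For every countable ordinal $\beta$ there is a Borel function $m:\Omega\to[0,\infty)$ such that the functional $F$ with supremand
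\begin{equation}\label{fm}
f(x,\xi)=|\xi_1|\wedge\big(m(x)-|\xi_1|\big)^+
\end{equation}
satisfies $F^{(\beta)}(\bar u)=1$ and $\Gw(F)(\bar u)=0$.
\end{thm}

Note that \eqref{fm} is $1$-Lipschitz in $\xi$ and $0\le f\le|\xi|$, so \eqref{GPH} holds with $u_n=0$.

Our method also applies to $\Gamma$-limits, with no assumption on the approximating functionals (compare \cite[Corollary 3.5]{GP}).

\begin{cor}\label{gamma}
Let $G$ be the $\Gamma(\tau_\infty)$-limit in $W$ of a sequence $(F_n)$ of functionals of the form \eqref{F}. Then the sublevel sets of $G$ are convex local lattices and $G=\Gw(G)$. If $G$ satisfies \eqref{H}, then it has a representation of the form \eqref{curveformula}.
\end{cor}

\section{Intrinsic distances of local lattices}\label{dist}

We begin with the classical two-point approximation argument.

\begin{lemma}\label{stone}
Let $E$ be a non-empty lattice, $u\in W$ and $\eta>0$. If $u(x)-u(y)<d_E(x,y)+\eta$ for all $x,y\in\Ob$, then $\|u-v\|_\infty\le\eta$ for some $v\in E$. In particular $\overline E=\Sub(d_E)$.
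\end{lemma}

\begin{proof}
For all $x,y$ there is $v_{x,y}\in E$ with $v_{x,y}(x)=u(x)$ and $v_{x,y}(y)<u(y)+\eta$. Fix $x$. By compactness, the minimum $v_x$ of finitely many $v_{x,y}$ satisfies $v_x<u+\eta$ on $\Ob$ and $v_x(x)=u(x)$. By compactness again, the maximum $v$ of finitely many $v_x$ satisfies $u-\eta<v<u+\eta$. This gives $\Sub(d_E)\subset\overline E$, and the opposite inclusion is clear.
\end{proof}

For a local lattice it suffices to test nearby points, at the price of a constant which does not depend on the lattice.

\begin{lemma}\label{glue}
For every $\varepsilon>0$ there is $\kappa=\kappa(\varepsilon,\Omega)$ with the following property. If $E$ is a non-empty local lattice, $u\in W$, $\eta>0$ and
\begin{equation}\label{near}
u(x)-u(y)<d_E(x,y)+\eta\qquad\text{whenever }|x-y|\le\varepsilon,
\end{equation}
then $\|u-v\|_\infty\le\kappa\eta$ for some $v\in E$.
\end{lemma}

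\begin{proof}
For large $M$ the functions $d_{E^M}$ are continuous, and they increase to $d_E$. By compactness, \eqref{near} holds with some $E^M$ in place of $E$. Replacing $E$ by $E^M-u$, we may assume that $u=0$ and that $d:=d_E$ is Lipschitz continuous.

\smallskip\noindent{\bf Step 1.} We show that if $d(x,y)=-2a<0$, then $d(x,z)=d(z,y)=-a$ for some $z$.

On the compact set $S=\{d(\cdot,y)=-a\}$ the triangle inequality gives $d(x,\cdot)\ge-a$. If the claim fails, then $d(x,\cdot)\ge-a+6\delta$ on $S$ for some $\delta>0$. The functions $d(\cdot,y)$ and $-d(x,\cdot)$ belong to $\Sub(d)$. By Lemma \ref{stone} there are $v,w\in E$ with
\[
\|v-d(\cdot,y)\|_\infty<\delta,\qquad\big\|w-\big(3\delta-2a-d(x,\cdot)\big)\big\|_\infty<\delta .
\]
On $S$ we have $w<-a-2\delta<v$. Define $h=v\vee w$ on the open set $\{d(\cdot,y)<-a\}$ and $h=v$ elsewhere. Then $h=v$ on the open set $\{d(\cdot,y)>-a\}\cup\{w<v\}$. These two open sets cover $\Ob$, so $h\in E$ by locality. However,
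\[
h(x)-h(y)\ge w(x)-v(y)>-2a+\delta>d(x,y),
\]
a contradiction.

\smallskip\noindent{\bf Step 2.} Choose $k$ such that among any $k+1$ points of $\Ob$ two are at distance at most $\varepsilon$. Suppose that $d(x,y)=-b<0$. Starting from $x_0=x$, Step 1 gives points $x_1,\dots,x_k$ with
\[
d(x_{j-1},x_j)=d(x_j,y)=-2^{-j}b .
\]
Pick $i<j$ with $|x_i-x_j|\le\varepsilon$. By \eqref{near} and the triangle inequality, $-\eta<d(x_i,x_j)\le-2^{-k}b$. Hence $d>-2^k\eta$ on $\Ob\times\Ob$, and Lemma \ref{stone} gives the conclusion with $\kappa=2^k$.
\end{proof}

\begin{prop}\label{closures}
The uniform closure and the $w^*_{seq}$-closure of a local lattice are local lattices.
\end{prop}

\begin{proof}
Let $E\neq\emptyset$ be a local lattice. Clearly $\overline E$ is a lattice. If $u$ agrees locally with elements of $\overline E$, the Lebesgue number lemma gives $\varepsilon>0$ such that $u(x)-u(y)\le d_E(x,y)$ for $|x-y|\le\varepsilon$. Then $u\in\overline E$ by Lemma \ref{glue}.

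By (W1), the set of weak$^*$ limits of sequences in $E$ is $E':=\bigcup_{M\in\N}\overline{E^M}$. This is an increasing union of local lattices, hence a local lattice. Put $E^{(0)}=E$ and $E^{(\beta)}=(\bigcup_{\delta<\beta}E^{(\delta)})'$. By transfinite induction these sets form an increasing family of local lattices. Their union $C$ over all countable ordinals is a local lattice contained in the $w^*_{seq}$-closure of $E$. Every sequence in $C$ lies in a single $E^{(\beta)}$ with $\beta$ countable. So $C$ is sequentially closed, and it equals that closure.
\end{proof}

The next proposition shows that a function outside this closure is detected by finite chains whose jumps are all taken from one fixed list.

Suppose we are given a set $E\subset W$, pairs $(p_i,q_i)_{i\in\N}$ of points of $\Ob$, weights $\omega_i>0$, and $M>0$ with $E^M\ne\emptyset$. An \emph{$M$-chain} from $y$ to $x$ is a finite sequence $y=z_0,\dots,z_n=x$ in $\Ob$, $n\ge0$, in which each step $(p,q)=(z_j,z_{j-1})$ is declared to be of one of two kinds:
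\begin{itemize}
\item a \emph{short step}, with $|p-q|\le1/M$ and cost $d_{E^M}(p,q)$;
\item a \emph{jump} of index $i$, with $(p,q)=(p_i,q_i)$ and cost $\omega_i|p_i-q_i|$.
\end{itemize}
The cost of the chain is the sum of the costs of its steps.

\begin{prop}\label{chains}
Let $E$ be a local lattice with $w^*_{seq}$-closure $C$. Let $w\in E$ and $u\in W\setminus C$, and let $R>0$ satisfy $R\ge\Lip u\vee\Lip w$. Then there are points $x,y\in\Ob$, a number $c<u(x)-u(y)$, pairs $(p_i,q_i)_{i\in\N}$ and weights $\omega_i\ge R$ with the following properties.

For every integer $M\ge R$ there is an $M$-chain from $y$ to $x$, with distinct vertices, of cost less than $c$. The sets $I_M$ of the indices of the jumps of these chains satisfy
\begin{equation}\label{tight}
\lim_{n\to\infty}\ \sup_M\sum_{i\in I_M,\ i>n}|p_i-q_i|=0 .
\end{equation}
\end{prop}

\begin{proof}
\noindent{\bf Step 1: choice of $x,y,c$.}
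By Proposition \ref{closures} and (W1), $C_R:=\{v\in C:\Lip v\le R\}$ is a uniformly closed lattice. It contains $w$ but not $u$. By Lemma \ref{stone} there are $x,y,c$ with $d_{C_R}(x,y)<c<u(x)-u(y)$. Hence the sequentially weak$^*$ closed set
\[
A_0:=\{v\in C:\ v(y)=0,\ v(x)\ge c\}
\]
contains no function with $\Lip v\le R$.

\smallskip\noindent{\bf Step 2: choice of the jumps.}
Suppose that $A_k\subset A_0$ is sequentially weak$^*$ closed and contains no function with $\Lip v\le(k+1)R$. The set $K=\{v\in A_k:\Lip v\le(k+2)R\}$ is uniformly compact, by the Arzel\`a--Ascoli theorem. It is covered by the uniformly open sets
\[
\{v:\ v(p)-v(q)>(k+1)R|p-q|\},\qquad p,q\in\Ob .
\]
Choose a non-empty finite set $P_k$ of pairs $(p,q)$ whose open sets cover $K$, and put
\[
A_{k+1}:=\{v\in A_k:\ v(p)-v(q)\le(k+1)R|p-q|\ \text{ for all }(p,q)\in P_k\}.
\]
This set is sequentially closed and contains no function with $\Lip v\le(k+2)R$, so the induction continues. Every element of $W$ has a finite Lipschitz constant, so $\bigcap_kA_k=\emptyset$.

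List the elements of $P_0,P_1,\dots$ consecutively as $(p_i,q_i)$, and give weight $\omega_i=(k+1)R$ to those coming from $P_k$. Then $\omega_i\to\infty$, and
\begin{equation}\label{exclude}
\begin{gathered}
\text{if $v\in C$, $v(y)=0$ and $v(p_i)-v(q_i)\le\omega_i|p_i-q_i|$ for all $i$,}\\
\text{then $v(x)<c$.}
\end{gathered}
\end{equation}

\smallskip\noindent{\bf Step 3: the chains.}
Fix an integer $M\ge R$, and let $v_M(z)$ be the infimum of the costs of the $M$-chains from $y$ to $z$. Such chains exist because $\Ob$ is connected. Since $w\in E^M$ and $\Lip w\le R\le\omega_i$, every step $(p,q)$ costs at least $w(p)-w(q)$. Therefore closed chains have non-negative cost, $v_M$ is finite, and $v_M(y)=0$. Adding one step to a chain, we find
\begin{align*}
v_M(p)-v_M(q)&\le d_{E^M}(p,q)\le C_\Omega M|p-q|&&\text{if }|p-q|\le1/M,\\
v_M(p_i)-v_M(q_i)&\le\omega_i|p_i-q_i|&&\text{for all }i.
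\end{align*}
The first line shows that $v_M\in W$ and, by Lemma \ref{glue}, that $v_M\in\overline{E^M}\subset C$. The second line and \eqref{exclude} then give $v_M(x)<c$. So some $M$-chain from $y$ to $x$ costs less than $c$. Erasing its loops makes the vertices distinct and does not increase the cost. In particular each index is used at most once.

Finally, subtract $w(p)-w(q)$ from the cost of each step $(p,q)$ and sum. This gives
\[
\sum_{i\in I_M}(\omega_i-R)|p_i-q_i|\le c-w(x)+w(y).
\]
The right-hand side does not depend on $M$ and $\omega_i\to\infty$, so \eqref{tight} follows.
\end{proof}

If the lattice is non-degenerate, the chains have bounded length and converge to a curve.

\begin{prop}\label{curves}
Let $C$ be a sequentially weak$^*$ closed local lattice. Suppose that there are $w\in W$ and $\alpha>0$ such that $w+u_\xi\in C$ for all $|\xi|\le\alpha$. Then for every $u\in W\setminus C$ there is a curve $\gamma:[0,L]\to\Ob$ such that, for every sequence $(v_j)$ in $C$,
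\[
(u\circ\gamma)'>\sup_j\,(v_j\circ\gamma)'\qquad\text{on a set of positive measure.}
\]
\end{prop}

\begin{proof}
After a translation we may assume $w=0$. Apply Proposition \ref{chains} with $E=C$ and $R\ge\alpha\vee\Lip u$, and put $\eta:=u(x)-u(y)-c>0$.

\smallskip\noindent{\bf Step 1: the curve.}
Testing with the functions $u_\xi$ gives $d_{C^M}(p,q)\ge\alpha|p-q|$ for $M\ge R$. So every step $(p,q)$, short or not, costs at least $\alpha|p-q|$. The sum of the lengths $|p-q|$ along each chain is therefore at most $L:=c/\alpha$.

To each step $(p,q)$ of the $M$-th chain associate a $C_\Omega$-Lipschitz curve from $q$ to $p$, defined on an interval of length $|p-q|$. Concatenate these curves and extend the result by a constant, obtaining $\gamma_M:[0,L]\to\Ob$. Let $U_M$ be the union of the intervals corresponding to jumps, and let $Z_M=[0,L]\setminus U_M$.

For each $n$, the characteristic functions of unions of at most $n$ subintervals of $[0,L]$ form a compact subset of $L^1(0,L)$. By \eqref{tight}, the sequence $(\chi_{U_M})$ is thus totally bounded in $L^1(0,L)$. Passing to a subsequence, we may assume that $\gamma_M\to\gamma$ uniformly and $\chi_{Z_M}\to\chi_Z$ in $L^1(0,L)$, for some curve $\gamma$ and some measurable set $Z$.

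\smallskip\noindent{\bf Step 2: passage to the limit.}
Let $S_M$ and $J_M$ be the total costs of the short steps and of the jumps, so that $S_M+J_M<c$. Since $\Lip u\le\omega_i$,
\begin{equation}\label{lower}
\int_{Z_M}(u\circ\gamma_M)'\,dt\ge u(x)-u(y)-J_M>S_M+\eta .
\end{equation}
Fix $v_1,\dots,v_k\in C$ and continuous functions $\phi_1,\dots,\phi_k\ge0$ on $[0,L]$ with sum $1$. For large $M$ all the $v_j$ belong to $C^M$. If $[t',t'']$ is the interval of a short step $(p,q)$, then
\[
\sum_j\phi_j(t')\int_{t'}^{t''}(v_j\circ\gamma_M)'\,dt=\sum_j\phi_j(t')\big(v_j(p)-v_j(q)\big)\le d_{C^M}(p,q).
\]
These intervals have length at most $1/M$, the $\phi_j$ are uniformly continuous, and $|(v_j\circ\gamma_M)'|\le C_\Omega\Lip v_j$. Summing over the short steps, we obtain
\[
\int_{Z_M}\sum_j\phi_j\,(v_j\circ\gamma_M)'\,dt\le S_M+o(1)\qquad\text{as }M\to\infty .
\]
Combine this with \eqref{lower}. By (W3) and the strong convergence of $\chi_{Z_M}$,
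\begin{equation}\label{partition}
\int_Z\sum_j\phi_j\,(v_j\circ\gamma)'\,dt\le\int_Z(u\circ\gamma)'\,dt-\eta .
\end{equation}

By mollification, \eqref{partition} also holds when the $\phi_j$ are the characteristic functions of a measurable partition of $[0,L]$. For a suitable partition the integrand on the left is $\max_{j\le k}(v_j\circ\gamma)'$. Given a sequence $(v_j)$ in $C$, monotone convergence now yields
\[
\int_Z\sup_j\,(v_j\circ\gamma)'\,dt\le\int_Z(u\circ\gamma)'\,dt-\eta ,
\]
and the conclusion follows.
\end{proof}

\section{The proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Statement (i) follows from \eqref{levels} and Lemma \ref{stone}. If $E_\mu$ is empty, so is $\Sub(d^\mu_F)$.

For (ii), let $E$ be a local lattice, $u\in W$, and $R>0$ with $R\ge\Lip u$. We claim that the following are equivalent:
\begin{itemize}
\item[(a)] $u$ belongs to the $w^*_{seq}$-closure of $E$;
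\item[(b)] $u$ belongs to the $w^*$-closure of $E$;
\item[(c)] $\pi(u)\le\sup_{v\in E}\pi(v)$ for every system of jumps $\pi$;
\item[(d)] $u\in\Sub(d_E^R)$.
\end{itemize}
All four are false if $E=\emptyset$, so we fix $w\in E$. Clearly (a) implies (b).

The functions satisfying (c) form a convex set containing $E$. This set is sequentially weak$^*$ closed, by (W1) and dominated convergence for series. By (W2), (b) implies (c).

Assume (c). Given $x,y$ and $\pi$, apply (c) to the system formed by $(x,y)$ and the reversed pairs of $\pi$. This gives
\[
u(x)-u(y)\le\pi(u)+\sup_{v\in E}\big(v(x)-v(y)-\pi(v)\big).
\]
Since $\pi(u)\le R|\pi|$, (d) follows.

Finally, assume that (d) holds and (a) fails. As $d_E^R$ is non-decreasing in $R$, we may suppose that $R\ge\Lip w$ and apply Proposition \ref{chains}. Let $\pi_M=(p_i,q_i)_{i\in I_M}$. For $v\in E^M$, the number $v(x)-v(y)-\pi_M(v)$ is the sum of the increments of $v$ over the short steps, so it does not exceed their total cost. The jumps cost at least $R|\pi_M|$. Thus
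\begin{equation}\label{finiteM}
R|\pi_M|+v(x)-v(y)-\pi_M(v)<c\qquad\text{for all }v\in E^M .
\end{equation}
Along a subsequence, $\chi_{I_M}\to\chi_I$ pointwise on $\N$ for some $I\subset\N$. By \eqref{tight} and Fatou's lemma, $\pi:=(p_i,q_i)_{i\in I}$ is a system of jumps and
\[
\sum_{i\in I_M\triangle I}|p_i-q_i|\to0 .
\]
Hence $|\pi_M|\to|\pi|$, and $\pi_M(v)\to\pi(v)$ for every $v\in W$. Each $v\in E$ belongs to $E^M$ for large $M$, so \eqref{finiteM} gives $R|\pi|+v(x)-v(y)-\pi(v)\le c$ for all $v\in E$. Therefore $d_E^R(x,y)\le c<u(x)-u(y)$, contradicting (d). The claim is proved.

We apply the claim to the sets $E_\mu$ and use \eqref{levels}. The equivalence of (a) and (b) gives $\Gw(F)=\Gs(F)$. The equivalence of (b) and (d) gives \eqref{mainw}, because every element of $\Sub(d_E^R)$ has Lipschitz constant at most $R$. The right-hand side of \eqref{mainpi} is at most $\lambda$ exactly when (c) holds for every $E_\mu$ with $\mu>\lambda$, which proves \eqref{mainpi}.

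As for (iii), the uniform closure of $E_\mu$ is convex by Lemma \ref{stone}, and the other two closures are convex by (c). All are local lattices by Proposition \ref{closures}. These properties pass to the intersections in \eqref{levels}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{special}]
In case (i), the uniform closure of $E_\mu$ equals its $w^*_{seq}$-closure by (W1). In case (ii), $E_\mu=\mu E_1$ for $\mu>0$, and the envelopes are non-negative. Both statements now follow from Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{repr}]
If $F\equiv+\infty$, take $\varphi\equiv+\infty$. Otherwise let $\Lambda$ be the set of rational numbers greater than $\inf F$. For $\mu\in\Lambda$ let $C_\mu$ be the $w^*_{seq}$-closure of $E_\mu$. By Theorem \ref{main} and \eqref{levels},
\begin{equation}\label{ratlevels}
\{\Gw(F)\le\lambda\}=\bigcap_{\mu\in\Lambda,\ \mu>\lambda}C_\mu\qquad\text{for every real }\lambda\ge\inf F .
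\end{equation}
By Proposition \ref{closures} and \eqref{H}, each $C_\mu$ satisfies the hypotheses of Proposition \ref{curves}.

\smallskip\noindent{\bf Step 1: constraints along curves.}
Since $C(\Ob)$ is separable, there is a countable set $\mathcal D\subset W$ such that $\mathcal D\cap E_\mu^M$ is uniformly dense in $E_\mu^M$ for all $\mu\in\Lambda$ and $M\in\N$. For a curve $\gamma$ define the Borel functions
\[
a_{\mu,\gamma}:=\inf_{v\in\mathcal D\cap E_\mu}(v\circ\gamma)',\qquad b_{\mu,\gamma}:=\sup_{v\in\mathcal D\cap E_\mu}(v\circ\gamma)',
\]
and the set
\[
C_{\mu,\gamma}:=\{u\in W:\ a_{\mu,\gamma}\le(u\circ\gamma)'\le b_{\mu,\gamma}\ \text{ a.e.}\}.
\]
By (W3), $C_{\mu,\gamma}$ is sequentially weak$^*$ closed. It contains $\mathcal D\cap E_\mu$, hence $E_\mu$, hence $C_\mu$. Conversely, by Proposition \ref{curves}, every $u\notin C_\mu$ lies outside $C_{\mu,\gamma}$ for some curve $\gamma$ defined on a compact interval. After a linear change of parameter this curve is $1$-Lipschitz.

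\smallskip\noindent{\bf Step 2: reduction to one curve.}
With the uniform distance, $W^M$ is a separable metric space, in which the sets $W^M\setminus C_{\mu,\gamma}$ are open. By Step 1 and the Lindel\"of property, countably many of them cover $W^M\setminus C_\mu$. Letting $M\in\N$ and $\mu\in\Lambda$ vary, we find $1$-Lipschitz curves $\gamma_n$, $n\in\N$, defined on compact intervals, such that $C_\mu=\bigcap_nC_{\mu,\gamma_n}$ for all $\mu\in\Lambda$.

Run through these curves in succession, joining each to the next by a $1$-Lipschitz curve defined on an interval of length at least $1$. We obtain a $1$-Lipschitz curve $\gamma:[0,\infty)\to\Ob$ with $C_\mu\subset C_{\mu,\gamma}\subset\bigcap_nC_{\mu,\gamma_n}$. Thus
\begin{equation}\label{onecurve}
C_\mu=C_{\mu,\gamma}\qquad\text{for all }\mu\in\Lambda .
\end{equation}

\smallskip\noindent{\bf Step 3: the supremand.}
In analogy with the supremand used in \cite{P08} for level convex functionals, we set
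\[
\varphi(t,z):=\inf\{\mu\in\Lambda:\ a_{\mu,\gamma}(t)\le z\le b_{\mu,\gamma}(t)\}.
\]
This is a Borel function and $\varphi\ge\inf F$. The intervals in its definition increase with $\mu$. So, for real $\lambda\ge\inf F$, the inequality $\varphi(t,z)\le\lambda$ holds exactly when $a_{\mu,\gamma}(t)\le z\le b_{\mu,\gamma}(t)$ for all $\mu\in\Lambda$ with $\mu>\lambda$. In particular the sublevel sets of $\varphi(t,\cdot)$ are closed and convex. Since $\Lambda$ is countable, \eqref{ratlevels} and \eqref{onecurve} show that the two sides of \eqref{curveformula} have the same sublevel set at every real $\lambda\ge\inf F$. For $\lambda<\inf F$ both sublevel sets are empty.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gamma}]
Let $E_{n,\mu}=\{F_n\le\mu\}$, and let $L_\mu$ be the set of those $u\in W$ whose uniform distance $\dist(u,E_{n,\mu})$ tends to $0$. The definition of the $\Gamma$-limit in a metric space gives $\{G\le\lambda\}=\bigcap_{\mu>\lambda}L_\mu$. Each $L_\mu$ is a uniformly closed lattice. It is therefore convex by Lemma \ref{stone}, and weak$^*$ closed by (W1) and (W2).

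Suppose that $u$ agrees locally with elements of $L_\mu$. Finitely many of them, say $v_1,\dots,v_k$, suffice. There is $\varepsilon>0$ such that any two points at distance at most $\varepsilon$ lie in the same set $\{u=v_j\}$ for some $j$. For large $n$, \eqref{near} then holds for $E_{n,\mu}$ with
\[
\eta=\eta_n:=2\max_j\dist(v_j,E_{n,\mu})+1/n\to0 .
\]
The constant in Lemma \ref{glue} does not depend on $n$, so $u\in L_\mu$. Hence the sublevel sets of $G$ are local lattices. This is the only property of the functional \eqref{F} used in the proofs of Theorems \ref{main} and \ref{repr}, so both apply to $G$.
\end{proof}

\section{Further results}\label{further}

Under \eqref{H}, locality holds for countable covers by sets which need not be open.

\begin{cor}\label{countable}
Assume \eqref{H}. If $u,v_j\in W$ and $\Ob=\bigcup_{j\in\N}\{u=v_j\}$, then
\[
\Gw(F)(u)\le\sup_j\Gw(F)(v_j).
\]
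\end{cor}

\begin{proof}
Use \eqref{curveformula} and the fact that $(u\circ\gamma)'=(v_j\circ\gamma)'$ almost everywhere on $\{u\circ\gamma=v_j\circ\gamma\}$.
\end{proof}

Level convexity alone can be obtained by a simple lamination, which needs no assumption on the domain either.

\begin{prop}\label{anyopen}
Let $\Omega\subset\R^N$ be any open set and $f$ any Borel function. Then $\Gamma_\tau(F)$ is level convex for $\tau\in\{\tau_\infty,w^*,w^*_{seq}\}$, and $\Gw(F)=\Gs(F)$.
\end{prop}

\begin{proof}
Let $u,v\in E_\mu$ and $0<\theta<1$. Choose continuous, piecewise affine functions $h_n:\R\to\R$ with slopes $0$ and $1$ such that $|h_n(z)-\theta z|\le1/n$. The gradient of $w_n=v+h_n(u-v)$ belongs to $\{Du,Dv\}$ almost everywhere, so $w_n\in E_\mu$. Moreover $w_n\to\theta u+(1-\theta)v$ uniformly and weakly$^*$.

Thus $(u,v)\mapsto\theta u+(1-\theta)v$ maps $E_\mu\times E_\mu$ into $\overline{E_\mu}^{\,\tau}$. This map is $\tau$-continuous in each variable separately. Taking closures in one variable at a time, we see that $\overline{E_\mu}^{\,\tau}$ is convex. We conclude by \eqref{levels} and (W2), which hold for every open set.
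\end{proof}

\section{Examples and counterexamples}\label{examples}

\subsection{Sequential relaxation of arbitrarily high order}

\begin{proof}[Proof of Theorem \ref{ordinal}]
We write $x=(s,t)$. If $\sigma$ is a finite sequence of positive integers, $\sigma n$ denotes the sequence obtained by appending $n$.

\smallskip\noindent{\bf Step 1: construction of $m$.}
We define a tree $T$ of finite sequences, with ordinal labels $r(\sigma)$. The empty sequence belongs to $T$ and has label $\beta+1$. A node with label $0$ has no children. If $\sigma\in T$ and $r(\sigma)>0$, then all the $\sigma n$, $n\ge1$, belong to $T$, and their labels list every ordinal smaller than $r(\sigma)$ infinitely often. The labels decrease along branches, so $T$ has no infinite branch.

To each finite sequence $\sigma$ we attach a closed interval $B_\sigma$, with length $\ell_\sigma$, midpoint $t_\sigma$ and closed left half $H_\sigma$:
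\[
B_\emptyset=[\tfrac14,\tfrac34],\qquad\ell_{\sigma n}=\tfrac12\,4^{-n}\ell_\sigma,\qquad B_{\sigma n}=[t_\sigma+\ell_{\sigma n},\,t_\sigma+2\ell_{\sigma n}].
\]
The intervals $B_{\sigma n}$ lie in $B_\sigma\setminus H_\sigma$, they shrink to $t_\sigma\in H_\sigma$ as $n\to\infty$, and
\begin{equation}\label{gap}
\dist\Big(B_{\sigma n},\ H_\sigma\cup\bigcup_{k>n}B_{\sigma k}\Big)=\tfrac12\ell_{\sigma n}.
\end{equation}
In particular the $H_\sigma$ are pairwise disjoint, and $H_\rho$ meets $B_\sigma$ only if $\rho$ equals or extends $\sigma$. Put $Y=\bigcup_{\sigma\in T}H_\sigma$. By \eqref{gap} and induction on the length of $\sigma$, the set $Y\setminus B_\sigma$ is at positive distance from $B_\sigma$.

The set $Y$ is closed. Indeed, let $t\in\overline Y\setminus Y$. If $\sigma\in T$ and $t\in\overline{Y\cap B_\sigma}$, then, since $t\notin H_\sigma$, we have $t\in\overline{Y\cap B_{\sigma n}}$ for some $n$, and necessarily $\sigma n\in T$. Starting from the root, we would obtain an infinite branch.

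In the variable $s$ we use the following finite unions of intervals:
\[
P_{\sigma n}=\{s\in(0,1):\ \text{the fractional part of $s/\ell_{\sigma n}$ is less than }\ell_\sigma\},
\]
\[
G_\emptyset=\emptyset,\qquad G_{\sigma n}=G_\sigma\cup P_{\sigma n}.
\]
Note that $\chi_{P_{\sigma n}}\to\ell_\sigma$ weakly$^*$ in $L^\infty(0,1)$ as $n\to\infty$. We define
\[
m(s,t)=\begin{cases}1/\ell_\sigma&\text{if $t\in H_\sigma$ and $s\notin G_\sigma$ for some }\sigma\in T,\\0&\text{otherwise,}\end{cases}
\]
and we let $F$ be the functional with supremand \eqref{fm}.

\smallskip\noindent{\bf Step 2: $F^{(\beta)}(\bar u)=1$.}
Fix $0<\lambda<1$. We prove by induction on the ordinal $\delta$ that, if $F^{(\delta)}(u)<\lambda$, then there is $R\ge0$ such that for all $\sigma\in T$ with $r(\sigma)\ge\delta$
\begin{equation}\label{induct}
|\partial_su(s,t_\sigma)|\le\lambda+R\,\ell_\sigma\qquad\text{for a.e. }s\in(0,1)\setminus G_\sigma .
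\end{equation}

Let $\delta=0$ and $L=\Lip u$. If $(L+1)\ell_\sigma\le1$, then $m-|\partial_su|\ge1$ a.e.\ on $((0,1)\setminus G_\sigma)\times H_\sigma$, and so $|\partial_su|\le\lambda$ a.e.\ there. This set is a finite union of rectangles, so by continuity the bound holds on the line $t=t_\sigma$ as well. If instead $(L+1)\ell_\sigma>1$, then $|\partial_su(\cdot,t_\sigma)|\le L\le L(L+1)\ell_\sigma$. Hence \eqref{induct} holds with $R=L(L+1)$.

Let $\delta>0$. There are $u_k\to u$ weakly$^*$ and $\delta_k<\delta$ with $F^{(\delta_k)}(u_k)<\lambda$. Let $R_k$ be the constant given for $u_k$ by the inductive hypothesis, and put $R=\sup_k\Lip u_k$. Fix $k$ and $\sigma\in T$ with $r(\sigma)\ge\delta$. For the infinitely many $n$ with $r(\sigma n)=\delta_k$ we have
\[
|\partial_su_k(s,t_{\sigma n})|\le\lambda+R_k\ell_{\sigma n}+R\,\chi_{P_{\sigma n}}(s)\qquad\text{for a.e. }s\notin G_\sigma .
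\]
Letting $n\to\infty$ and using (W3), we get $|\partial_su_k(s,t_\sigma)|\le\lambda+R\ell_\sigma$ for a.e.\ $s\notin G_\sigma$. This bound no longer involves $R_k$. Letting $k\to\infty$, we obtain \eqref{induct}.

The root has infinitely many children $\sigma$ with label $\beta$. For these, $\ell_\sigma$ is arbitrarily small and $G_\sigma$ has measure $1/2$. So $\bar u$ does not satisfy \eqref{induct} with $\delta=\beta$ for any $R$, and $F^{(\beta)}(\bar u)\ge\lambda$. Since $\lambda<1$ is arbitrary and $F(\bar u)\le1$, we conclude that $F^{(\beta)}(\bar u)=1$.

\smallskip\noindent{\bf Step 3: $\Gw(F)(\bar u)=0$.}
Fix $\sigma\in T$ and let $g_n(s)=\ell_\sigma^{-1}\int_0^s\chi_{P_{\sigma n}}$. Then $\Lip g_n\le1/\ell_\sigma$ and $|g_n(s)-s|\le\ell_{\sigma n}$. On $[0,1]\times Y$ define
\[
h_\sigma(s,t)=\begin{cases}s&\text{if }t\in H_\sigma,\\g_n(s)&\text{if }t\in Y\cap B_{\sigma n},\\0&\text{if }t\in Y\setminus B_\sigma .\end{cases}
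\]
This function is Lipschitz, by \eqref{gap} and because $Y\setminus B_\sigma$ is at positive distance from $B_\sigma$. Extend it to a Lipschitz function on $\Ob$.

We check that $F(h_\sigma/\ell_\sigma)=0$. Where $m=0$, the supremand vanishes identically. For $t\in H_\sigma$ we have $\partial_sh_\sigma/\ell_\sigma=1/\ell_\sigma\ge m$. At almost every other point where $m>0$ we have $\partial_sh_\sigma=0$, because $P_{\sigma n}\subset G_\rho$ whenever $\rho$ equals or extends $\sigma n$. In each case $f=0$. As $F(0)=0$ and $0<\ell_\sigma<1$, level convexity gives $\Gw(F)(h_\sigma)=0$.

The functions $v_k(s,t)=s\,\big(1\wedge k\dist(t,Y)\big)$ also satisfy $F(v_k)=0$. Since $Y$ is closed, the countably many sets $\{\bar u=h_\sigma\}$ and $\{\bar u=v_k\}$ cover $\Ob$. Condition \eqref{H} holds because $0\le f\le|\xi|$, so Corollary \ref{countable} gives $\Gw(F)(\bar u)=0$.
\end{proof}

\subsection{Optimality of the representation formulas}

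The remaining examples rest on the following observation.

\begin{lemma}\label{away}
Let $A\subset\Ob$ be compact and non-empty. Suppose that $f\ge0$, and that $f(x,\xi)=0$ whenever $\xi=0$ or $|\xi|\dist(x,A)\ge1$. Then $\Gw(F)(u)=0$ for every $u\in W$ which vanishes near $A$.
\end{lemma}

\begin{proof}
Let $u=0$ on $\{\dist(\cdot,A)\le2r\}$, with $r>0$, and take $L\ge\max\{1/r,\Lip u,2\|u\|_\infty/r\}$. The set $E:=\{v\in E_0:\|Dv\|_\infty\le L\}$ contains $0$, and it contains $\pm L(r-|\cdot-z|)^+$ whenever $\dist(z,A)>2r$. If one of $x,y$ is such a point $z$, then
\[
d_E(x,y)\ge L\,(|x-y|\wedge r)\ge u(x)-u(y).
\]
Otherwise $u(x)-u(y)=0\le d_E(x,y)$. By Lemma \ref{stone} and (W1), $u$ is a weak$^*$ limit of elements of $E_0$.
\end{proof}

For $u\in W$ put $u_k=u\cdot\big(1\wedge(k\dist(\cdot,A)-1)^+\big)$. Under the hypotheses of the lemma,
\begin{equation}\label{cover}
\Gw(F)(u_k)=0\quad\text{for all }k,\qquad\Ob\setminus A\subset\bigcup_k\{u=u_k\}.
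\end{equation}

\begin{ex}[The Lebesgue measure cannot be used in Theorem \ref{repr}]
Let $\Omega=(-1,1)^2$, $A=[-1,1]\times\{0\}$ and
\[
f(x,\xi)=|\xi|\,(1-|x_2||\xi|)^+ .
\]
This supremand is continuous and $0\le f\le|\xi|$, so \eqref{H} holds. We claim that
\[
\Gw(F)(u)=\supess_{-1<s<1}|\partial_su(s,0)| .
\]
For small $\varepsilon>0$ we have $F(u)\ge(1-\varepsilon\Lip u)\|Du\|_{L^\infty(\{|x_2|<\varepsilon\})}$. So the right-hand side, which is lower semicontinuous, lies below $F$ and hence below $\Gw(F)$. The converse inequality follows from Corollary \ref{countable}, applied to the functions $u_k$ and to $v(x)=u(x_1,0)$.

Since $A$ is Lebesgue negligible, a functional of the form \eqref{F} which vanishes at every $u_k$ is at most $0$ at $u$. By \eqref{cover}, $\Gw(F)$ is not of that form.
\end{ex}

\begin{ex}[Condition \eqref{H} cannot be dropped]\label{koch}
Let $\Omega$ be a disc in $\R^2$ and $A\subset\Omega$ a von Koch arc. Set $f(x,\xi)=0$ if $\xi=0$ or $|\xi|\dist(x,A)\ge1$, and $f(x,\xi)=1$ otherwise. If $F(v)<1$, then $Dv=0$ a.e.\ near $A$, so $v$ is constant on $A$. Hence $\Gw(F)(u)=1$ for any $u\in W$ which is not constant on $A$.

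The arc $A$ is purely $1$-unrectifiable, so every curve $\gamma$ satisfies $\gamma'=0$ a.e.\ on $\gamma^{-1}(A)$. By \eqref{cover}, for a.e.\ $t$ there is $k$ with $(u\circ\gamma)'(t)=(u_k\circ\gamma)'(t)$. A formula of type \eqref{curveformula} would then give $\Gw(F)(u)\le\sup_k\Gw(F)(u_k)=0$, a contradiction.
\end{ex}

\begin{ex}[Boundary points are needed in \eqref{mainu}]
Define $f$ as in Example \ref{koch}, with $A=\partial\Omega$. Steep cones with small support show that $d_F^0(x,y)=+\infty$ for all distinct $x,y\in\Omega$. So, for $\lambda=0$, the inequalities in \eqref{mainu} at interior points impose no restriction. On the other hand, every $v$ with $F(v)<1$ is constant on $\partial\Omega$. Thus $\Gu(F)(u)=1$ whenever $u$ is not constant on $\partial\Omega$.
\end{ex}

\begin{thebibliography}{99}

\bibitem{BES} D. Bate, S. Eriksson-Bique, E. Soultanis. {\sl Fragment-wise differentiable structures.} arXiv:2402.11284.

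\bibitem{DM} G. Dal Maso. {\sl An Introduction to $\Gamma$-Convergence.} Birkh\"auser, Boston (1993).

\bibitem{DCP} G. De Cecco, G. Palmieri. {\sl LIP manifolds: from metric to Finslerian structure.} Math. Z. {\bf 218} (1995), 223--237.

\bibitem{DS} N. Dunford, J. T. Schwartz. {\sl Linear Operators. Part I: General Theory.} Interscience, New York (1958).

\bibitem{GPP} A. Garroni, M. Ponsiglione, F. Prinari. {\sl From $1$-homogeneous supremal functionals to difference quotients: relaxation and $\Gamma$-convergence.} Calc. Var. Partial Differential Equations {\bf 27} (2006), 397--420.

\bibitem{GP} M. S. Gelli, F. Prinari. {\sl The role of intrinsic distances in the relaxation of $L^\infty$-functionals.} arXiv:1802.06687.

\bibitem{MG} M. Gori, F. Maggi. {\sl On the lower semicontinuity of supremal functionals.} ESAIM Control Optim. Calc. Var. {\bf 9} (2003), 135--143.

\bibitem{O} M. I. Ostrovskii. {\sl Weak$^*$ closures and derived sets for convex sets in dual Banach spaces.} arXiv:2112.04670.

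\bibitem{Po} A. C. Ponce. {\sl On the distributions of the form $\sum_i(\delta_{p_i}-\delta_{n_i})$.} J. Funct. Anal. {\bf 210} (2004), 391--435.

\bibitem{P08} F. Prinari. {\sl Semicontinuity and supremal representation in the calculus of variations.} Appl. Math. Optim. {\bf 58} (2008), 111--145.

\bibitem{P09} F. Prinari. {\sl Semicontinuity and relaxation of $L^\infty$-functionals.} Adv. Calc. Var. {\bf 2} (2009), 43--71.

\bibitem{PZ} F. Prinari, E. Zappale. {\sl A relaxation result in the vectorial setting and power law approximation for supremal functionals.} J. Optim. Theory Appl. (2020); arXiv:1909.11411.

\bibitem{Sto} P. Stollmann. {\sl A dual characterization of length spaces with application to Dirichlet metric spaces.} arXiv:0903.3544.

\bibitem{St} M. H. Stone. {\sl The generalized Weierstrass approximation theorem.} Math. Mag. {\bf 21} (1948), 167--184, 237--254.

\end{thebibliography}
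\end{document}
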